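# Degrees of Freedom and Information Criteria for Stepwise and Orthogonalized Subset Selection from a Single Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward stepwise regression (FS) and best orthogonalized subset selection (BOSS) deliver an entire solution path for the price of one least squares fit. Choosing a point on the path by an information criterion requires its degrees of freedom. For correlated predictors these are usually obtained from a heuristic or by refitting on perturbed data. We give an explicit, non-randomized estimator, the near-miss degrees of freedom (mdf), which is read off the QR decomposition of the one observed path.

Our results assume a linear model with Gaussian errors and a fixed design of full column rank. They are explicit in the condition number and place no restriction on the coefficients. Suppose that the condition number is bounded and that $p/n$ stays bounded away from one. Then, with probability tending to one, a $C_p$-type criterion built on mdf selects an FS fit whose loss is at most $1+o(1)$ times the smallest loss on the path, plus the noise variance times a power of $\log p$. The same holds for BOSS with one further term, which is negligible compared with the risk of the ideal subset regression.

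The proofs rest on a product inequality for stepwise orderings. It gives concentration even though changing one coordinate can rearrange the rest of the path.

## 1 Introduction

Consider the linear model
$$
y=\mu+\epsilon,\qquad \mu=X\beta,\qquad \epsilon\sim N(0,\sigma^2I_n),
$$
where $X$ is a fixed $n\times p$ matrix of rank $p\ge2$ whose columns $X_j$ have unit length. Write $\Gamma=X^TX$ and $u=X^Ty$. Let $\tau^2$ be the smallest eigenvalue of $\Gamma$ and $\kappa$ its condition number.

The full least squares (LS) estimates are $\hat\beta=\Gam\!ma^{-1}u$ and $\hat\sigma^2=\|y-X\hat\beta\|^2/\nu$, with $\nu=n-p$. If $\sigma$ is known, we put $\hat\sigma=\sigma$ and $\nu=\infty$. In both cases $\hat\sigma$ is independent of $u$.

The projection on the columns in $S$ is $P_S$. We write $[a]_b=\max\{-b,\min(a,b)\}$, and $C$ denotes a universal constant that may change from line to line.

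### 1.1 Forward stepwise regression and BOSS

Given the current set $S$, FS adds the predictor $j\notin S$ with the largest absolute value of
$$
\frac{X_j^T(I-P_S)y}{\|(I-P_S)X_j\|}=\frac{u_j-\Gamma_{jS}\Gamma_{SS}^{-1}u_S}{\|(I-P_S)X_j\|}.\tag{1}
$$
Ties go to the smallest index. Let $j_1,\dots,j_p$ be the resulting order, $S_k=\{j_1,\dots,j_k\}$, and $T_j$ the step at which $j$ enters. Gram–Schmidt in this order gives orthonormal vectors $q_1,\dots,q_p$, coefficients $z_k=q_k^Ty$, and entries $R_{kj}=q_k^TX_j$, which vanish for $k>T_j$.

The FS fit of size $K$ is $\sum_{k\le K}z_kq_k$. BOSS, proposed by Tian, Hurvich and Simonoff (2019), keeps the $K$ largest $|z_k|$ instead of the first $K$. Its path therefore consists of the fits $\sum_kz_k1\{|z_k|>\lambda\}q_k$ for $\lambda\ge0$.

### 1.2 Optimism and information criteria for FS and BOSS

The loss $L(\hat\mu)=\|\hat\mu-\mu\|^2$ of any fit satisfies
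$$
L(\hat\mu)=\|y-\hat\mu\|^2+2\sigma^2\,\mathrm{rdf}(\hat\mu)-\|\epsilon\|^2,\qquad 
\mathrm{rdf}(\hat\mu)=\epsilon^T(\hat\mu-\mu)/\sigma^2 .
$$
We call rdf the realized degrees of freedom. Its expectation is the effective degrees of freedom (edf) of Efron (1986).

For a fixed list of linear estimators, $C_p$ matches the smallest loss to first order under mild conditions (Shibata, 1981; Li, 1987). For Lipschitz fits one can use the divergence formula of Stein (1981), whose accuracy and use in tuning were studied by Bellec and Zhang (2021). FS and BOSS are discontinuous, so neither theory applies.

Tibshirani (2015) extended Stein's formula to functions with jumps and evaluated it for thresholding under orthogonal $X$. Mikkelsen and Hansen (2018) expressed the contribution of the jumps as surface integrals, and obtained an estimator for the lasso followed by LS.

General-purpose estimators refit the procedure on perturbed responses (Breiman, 1992; Ye, 1998; Efron, 2004). Their modern versions are unbiased for the risk at an inflated noise level (Tian, 2020; Oliveira, Lei and Tibshirani, 2021; Liu, Panigrahi and Soloff, 2024). Penalized stopping rules for greedy regression attain good rates (Barron et al., 2008; Ing and Lai, 2011), but those bounds do not match the best point on the path with constant one.

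Tian, Hurvich and Simonoff (2019) sought an analytic degrees of freedom that would let BOSS be tuned at the cost of one LS fit. Their heuristic degrees of freedom (hdf) applies the orthogonal formula to $q_1,\dots,q_p$ as though these were fixed. Their theoretical justification is limited to orthogonal $X$ and $\mu=0$. We know of no published deterministic, single-fit rule for FS or BOSS that comes with a guarantee of leading constant one under correlated predictors.

### 1.3 The structure and contributions of this paper

Section 2 examines hdf and edf under correlated predictors and defines mdf. Section 3 gives the selection rule and the main theorems, and Section 4 presents the inequality behind them. Section 5 concludes. Proofs are in the Appendix. The main findings are as follows.

- Correlation can make hdf wrong by a constant factor, even when the true $\mu$ and $\sigma$ are supplied.
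- The missing degrees of freedom can be measured from predictors that narrowly failed to enter earlier. No refitting or randomization is needed.
- For well-conditioned designs of full column rank, the resulting criterion tunes FS and BOSS, or chooses between them, with leading constant one and the remainder given in Theorem 2.

## 2 Degrees of freedom under correlated predictors

### 2.1 The heuristic degrees of freedom

Take $\sigma=1$, and let $\vartheta_k$ be either $q_k^T\mu$ or its estimate $z_k$. To compute hdf at size $K$, one solves $\sum_kP(|\vartheta_k+Z|>t)=K$ for $t$, where $Z$ is standard normal and the $\vartheta_k$ are held fixed. Then
$$
\mathrm{hdf}(K)=K+t\sum_k\{\phi(t-\vartheta_k)+\phi(t+\vartheta_k)\}.
$$
This ignores the search that produced the basis.

**Proposition 1.** *There are designs with $p=2m\to\infty$ and $\kappa\le4\log^2p$, and means $\mu$, for which the BOSS fit of size $m$ satisfies*
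$$
\mathrm{edf}/m\to1+(2\pi)^{-1/2},\qquad E(L)/m\to5/4,\qquad \mathrm{hdf}/m\to1\ \text{ in probability},
$$
*under either choice of $\vartheta$.*

The error in hdf is thus of the same order as the loss that the criterion is meant to estimate.

### 2.2 An expression for edf

It helps to vary the response one coordinate of $u$ at a time. Let $\varphi_j$ be the conditional density of $u_j$ given the other coordinates $u_{-j}$. It is normal with variance $\sigma^2/(\Gamma^{-1})_{jj}$.

**Proposition 2.** *Consider FS or best subset selection at size $1\le K<p$. Given $u_{-j}$, the values of $u_j$ for which predictor $j$ is left out form an interval, with endpoints $a_j\le b_j$. Let $m_j$ be the inner product of $X_j$ with the fit computed without predictor $j$. Then*
$$
\mathrm{edf}=K+\sum_jE\big[(b_j-m_j)\varphi_j(b_j)+(m_j-a_j)\varphi_j(a_j)\big],
$$
*where an empty interval contributes zero.*

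This is the jump formula of Tibshirani (2015) applied in the coordinates $u$. Related interval descriptions appear in selective inference (Tibshirani et al., 2016; Liu, Markovic and Tibshirani, 2018).

The formula suggests estimating the densities by counting predictors that lie close to an endpoint. The difficulty is to show that such a count is reliable for a single data set, and to extend it to BOSS.

### 2.3 The near-miss degrees of freedom

Call $H_k=(j_1,u_{j_1},\dots,j_k,u_{j_k})$ the history at step $k$. By (1), it determines $q_1,\dots,q_k$ and $z_1,\dots,z_k$. A *sequential fit* has the form
$$
\hat\mu=\sum_k\gamma_kq_k,\qquad \gamma_k=\gamma_k(H_k)\ \text{ a Borel function}.
$$
FS at a fixed size and BOSS at a fixed threshold are examples. For any sequential fit,
$$
F_j:=X_j^T\hat\mu=\sum_{k\le T_j}R_{kj}\gamma_k\tag{2}
$$
depends only on the history up to the entry of $j$.

Suppose now that $u_j$ is moved so that $j$ enters earlier. The later part of the path may change completely, but the new $F_j$ can be computed from the path already observed. Algorithm 1 uses exactly these moves.

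**Algorithm 1 (near-miss degrees of freedom).** Input: a sequential fit, $\Lambda\ge16$ and $0<\eta\le1$. Put
$$
h=\frac{\eta^2}{\kappa\Lambda},\qquad B=\frac{\kappa}{\eta h},\qquad \Delta=\hat\sigma\tau h .
$$

1. For each $j$ and $k\le T_j$, compute $m_{jk}=\sum_{i<k}R_{ij}z_i$ and $d_{jk}=(1-\sum_{i<k}R_{ij}^2)^{1/2}$.
2. For each $j$ and each sign, look for the first $k\le T_j$ with $|u_j\pm\Delta-m_{jk}|>d_{jk}|z_k|$. If there is none, put $A_j^\pm=0$ and $F_j^\pm=F_j$. Otherwise put $A_j^\pm=1$ and, for that $k$,
$$
F_j^\pm=\sum_{i<k}R_{ij}\gamma_i+d_{jk}\,\gamma_k(H_{k-1},j,u_j\pm\Delta).
$$
3. Return
$$
\mathrm{mdf}=\frac1\Delta\sum_j\Big\{A_j^+\big[F_j^+-F_j\big]_{\hat\sigma\tau B}-A_j^-\big[F_j^--F_j\big]_{\hat\sigma\tau B}\Big\}.
$$

For BOSS, the last term in step 2 equals $u_j\pm\Delta-m_{jk}$ if this exceeds $\lambda d_{jk}$ in absolute value, and is zero otherwise. For FS of size $K$, it equals the same quantity if $k\le K$, and is zero otherwise.

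As an illustration, take BOSS with orthogonal $X$ and $\lambda>2\Delta$, and ignore the clipping. Then
$$
\mathrm{mdf}=\#\{j:|u_j|>\lambda\}+\sum_{j:\ \lambda-\Delta<|u_j|\le\lambda}\frac{|u_j|+\Delta}{\Delta},
$$
which is a histogram estimate of Tibshirani's expression.

## 3 $C_p$-mdf as the selection rule

### 3.1 The criterion and its accuracy

A finite difference has a small bias in each of the $p$ coordinates, and these biases can add up to more than the loss of a sparse fit. We correct for them by one adjustment of the response, shared by all candidates.

Let $s_j=A_j^+-A_j^-$ and $\omega_j=\tau^2(\Gamma^{-1})_{jj}$, and define
$$
\rho_j(a,v)=a-\frac{s_j}{h}\big\{\exp(s_jha-h^2v/2)-1\big\},\qquad 
\hat\rho_j=\rho_j\big([\tau\hat\beta_j/\hat\sigma]_{3\sqrt\Lambda},\ \omega_j\big).
$$
With $\tilde y=y-(\hat\sigma/\tau)X\hat\rho$, the criterion is
$$
C_p\text{-mdf}(\hat\mu)=\|\tilde y-\hat\mu\|^2+2\hat\sigma^2\,\mathrm{mdf}(\hat\mu).
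$$
The fits themselves are computed from $y$, not from $\tilde y$.

We measure the difficulty of the problem by the risk of the ideal subset regression (Donoho and Johnstone, 1994),
$$
\mathcal I=\min_S\big\{\|\mu-P_S\mu\|^2+\sigma^2|S|\big\}.
$$
If $\beta$ has $p_0$ nonzero entries, then $\mathcal I\le p_0\sigma^2$. Also put
$$
\mathcal D=\frac{\kappa^3\Lambda^3}{\eta^5}+\frac{\kappa\Lambda^2p}{\eta\nu}.
$$

**Theorem 1 (accuracy).** *Let $\Lambda\ge16$, $0<\eta\le1$ and $\nu\ge16\Lambda$. Consider $M$ sequential fits, whose coefficient rules may depend on $X$ and $\hat\sigma$. For every $\beta$, with probability at least $1-15pMe^{-\Lambda}$, all of them satisfy*
$$
\sigma^2|\mathrm{mdf}-\mathrm{rdf}|\le C\eta(L+p\sigma^2)+C\sigma^2\kappa^3\Lambda^3/\eta^5\tag{3}
$$
*and*
$$
\big|C_p\text{-mdf}-\|\tilde y-\mu\|^2-L\big|\le C\eta(L+\mathcal I)+C\sigma^2\mathcal D.\tag{4}
$$

The term $\|\tilde y-\mu\|^2$ is the same for every candidate, so it does not affect the selection.

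For bounded $\kappa$ and $\Lambda\asymp\log p$, the choice $\eta=(\Lambda^3/p)^{1/6}$ in (3) gives an error $O(p^{5/6}\sqrt{\log p})$ for all fits with $L=O(p\sigma^2)$. In the example of Proposition 1, (3) with $\eta=1/\Lambda$ gives an error $o(p)$.

### 3.2 The performance of the selected fit

The FS list consists of the fits of sizes $0,\dots,p$. The BOSS list consists of the fits with thresholds $0,\delta,2\delta,\dots,N\delta$, where $\delta=\hat\sigma\tau p^{-4}$ and $N=\lceil4p^5/\tau\rceil$.

Minimize $C_p$-mdf over the FS list, the BOSS list, or their union, and let $\hat L$ be the loss of the selected fit. Let $L^*$ be the smallest realized loss on the corresponding complete path or paths.

**Theorem 2 (oracle inequality).** *There is a universal $\eta_0>0$ with the following property. Let $\Lambda=16+7\log(\kappa p)$, $0<\eta\le\eta_0$ and $\nu\ge16\Lambda$. For every $\beta$, with probability at least $1-C/p$,*
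$$
\hat L\le(1+C\eta)L^*+C\eta\,\mathcal I+C\sigma^2\mathcal D.\tag{5}
$$
*For the FS list we also have, with the same probability,*
$$
\mathcal I\le C\kappa\Lambda(L^*+\sigma^2).\tag{6}
$$

**Corollary 1.** *Let $p\to\infty$ with $\kappa$ and $p/\nu$ bounded, and take $\eta=\Lambda^{-2}$. Uniformly in $\beta$, the following hold with probability $1-O(1/p)$.*

*(a) For FS,*
$$
\hat L\le\{1+O(1/\log p)\}L^*+O(\sigma^2\log^{13}p).
$$
*(b) For BOSS, and for the union of the two lists,*
$$
\hat L\le\{1+O(1/\log p)\}\max\{L^*,\ \mathcal I/\log p\}+O(\sigma^2\log^{13}p).
$$
*If also $\mathcal I/(\sigma^2\log^{14}p)\to\infty$, then $\hat L/L^*\to1$ in probability for FS, and the last term in (b) is negligible.*

Under this last condition, the tuned BOSS fit either matches the best fit on its path to first order, or has loss of smaller order than the ideal subset risk. No sparsity, minimum signal strength or incoherence condition is needed. The bounds concern the realized loss of fits to the unperturbed data.

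### 3.3 Computational cost

The path, the QR decomposition and $\Gamma^{-1}$ cost $O(np^2)$ operations, and one eigenvalue computation gives $\tau$ and $\kappa$. The searches in step 2 of Algorithm 1 do not depend on the candidate and cost $O(p^2)$ in total.

For BOSS, the criterion is a step function of $\lambda$ with at most $3p$ jumps. These occur at the $|z_k|$ and at the shifted entry statistics of step 2. Each jump needs $O(p)$ updates, so the fine grid is never enumerated. The $p+1$ FS fits are handled in the same way. The whole procedure therefore has the order of cost of one LS fit.

## 4 Justification of mdf

A change of variables identifies the conditional mean of the $j$th term of mdf given the other coordinates. This alone gives no concentration. Moving one coordinate may change all later terms, so the usual stability arguments are unavailable. What we use instead is the triangular dependence in (2).

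Let $x_1,\dots,x_p$ be independent random variables with continuous distributions. A *stepwise rule* orders them as follows. After a history $H$ of indices and values, each remaining index $j$ receives a priority $\pi_j(x_j;H)$. The priority is Borel and, for each $H$, takes any given value at only finitely many $x_j$. The highest priority enters, with ties going to the smallest index. By (1), FS is such a rule.

An *entry statistic* of $j$ is a Borel function of the history $H_{T_j}$, which ends with $(j,x_j)$. Write $E_j$ for integration over $x_j$ alone.

**Theorem 3 (product inequality).** *For each $j$, let $f_j\ge0$ be a bounded entry statistic of $j$. If $E_jf_j\le1$ for every value of the other coordinates, then*
$$
E\prod_{j=1}^pf_j\le1 .
$$

The restriction to entry statistics is essential. For symmetric coordinates, $f_j=1+\prod_i\operatorname{sign}(x_i)$ has $E_jf_j=1$, but the product has mean $2^{p-1}$. The proof is analogous to the factorization of likelihoods for counting processes without simultaneous jumps (Aalen, 1978), with a falling priority level in place of time.

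**Corollary 2.** *Let $\zeta_j$, $U_j$ and $V_j$ be entry statistics of $j$, and let $\Lambda>0$. Each of the following holds with probability at least $1-e^{-\Lambda}$.*

*(a) If $|\zeta_j|\le b$ and $E_j\zeta_j\le0$, then $\sum\zeta_j\le(2b)^{-1}\sum\zeta_j^2+2b\Lambda$.*

*(b) If $0\le U_j,V_j\le b$ and $E_jU_j\le E_jV_j$, then $\sum U_j\le3\sum V_j+4b\Lambda$.*

The coordinates of $u$ are correlated. We reduce to the independent case by splitting off an isotropic Gaussian component, a standard device (see, for example, Bauerschmidt and Bodineau, 2019). This is the step that needs full column rank.

## 5 Conclusion and future work

For well-conditioned designs of full column rank, the optimism of FS and BOSS can be estimated from the path that has already been computed. The estimate is accurate enough to tune them with leading constant one, up to the remainder in Theorem 2.

Three limitations remain. The argument does not cover $p>n$, and its bounds deteriorate with the condition number. We have not shown that the term $\eta\mathcal I$ in (5) can be removed for BOSS. Finally, the constants and logarithmic powers have not been optimized, and we report no simulations, so the choice of $h$ and $B$ in moderate samples needs separate study.

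## Appendix: Technical details

### A.1 Proof of Theorem 3 and its corollary

We prove a more general statement by induction on $p$. Let $P_j$ be finite measures without atoms on Borel sets $\mathcal X_j$. Suppose that $\int f_j\,dP_j\le c_j$ for every value of the other coordinates in their sets. We claim that
$$
\int\prod_jf_j\,dP_1\cdots dP_p\le\prod_jc_j .
$$
The case $p=1$ is the hypothesis.

Let $\pi_j(x)$ be the priorities at the first step. Let $f_j^0(x)$ be the value of $f_j$ on the one-step history $(j,x)$, and put
$$
a_j(t)=\int1\{\pi_j(x)>t\}f_j^0(x)\,P_j(dx).
$$
Each $a_j$ is nonincreasing. It is also continuous, because the level sets of $\pi_j$ are null. The set $J=\{t:a_j(t)\le c_j\text{ for all }j\}$ is therefore empty or an interval unbounded above.

Fix $i$ and $x_i\in\mathcal X_i$, and let $t=\pi_i(x_i)$. Up to a null set, $i$ enters first exactly when every other coordinate lies in
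$$
\mathcal X_j'=\{x\in\mathcal X_j:\pi_j(x)<t\}.
$$
If one of these sets is empty, the contribution of $x_i$ to the event that $i$ enters first is zero. Suppose that none is empty.

Take $j\ne i$ and fix the coordinates other than $i$ and $j$ in their primed sets. Every value of $x_j$ with priority above $t$ makes $j$ enter first, and then $f_j=f_j^0(x_j)$. Hence
$$
\int_{\mathcal X_j'}f_j\,dP_j\le c_j-a_j(t).
$$
In particular, $a_j(t)\le c_j$. Fixing all coordinates other than $i$ in their primed sets and varying the $i$th gives $a_i(t)\le c_i$ in the same way. Thus $t\in J$.

After $i$ enters, the remaining coordinates follow a stepwise rule on the primed sets, and each $f_j$ is still an entry statistic. By induction, the integral of $\prod_jf_j$ over these sets is at most
$$
f_i^0(x_i)\prod_{j\ne i}\{c_j-a_j(t)\}.
$$
The image of $f_i^0\,dP_i$ under $\pi_i$ is the Stieltjes measure of $-a_i$. Integrating over $x_i$ and summing over $i$, we obtain the bound
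$$
\sum_i\int_J\prod_{j\ne i}\{c_j-a_j(t)\}\,d\{-a_i(t)\}=\int_Jd\prod_j\{c_j-a_j(t)\}\le\prod_jc_j .
$$
The equality is the product rule for continuous functions of bounded variation. The inequality holds because, on $J$, the product lies between $0$ and $\prod_jc_j$. ∎

*Proof of Corollary 2.* For (a), apply Theorem 3 and Markov's inequality with $f_j=1+\zeta_j/(2b)$. Then use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. For (b), apply (a) to $\zeta_j=U_j-V_j$ and use $\zeta_j^2\le b(U_j+V_j)$. ∎

### A.2 Proof of Theorem 1

We begin with the behavior of the path as one coordinate varies.

**Lemma 1.** *Let $\Delta>0$ be arbitrary. The quantities $F_j$, $A_j^\pm$ and $F_j^\pm$ are entry statistics of $j$. Fix $u_{-j}$, and regard them and $T_j$ as functions of $v=u_j$. Outside a finite set of values of $v$:*

*(i) if $A_j^\pm(v)=1$, then $T_j(v\pm\Delta)\le T_j(v)$ and $F_j^\pm(v)=F_j(v\pm\Delta)$;*

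*(ii) $A_j^\pm(v\mp\Delta)=1-A_j^\mp(v)$;*

*(iii) $A_j^+(v)+A_j^-(v)\ge1$.*

*Moreover, $\{v:s_j(v)=0\}$ has Lebesgue measure at most $\Delta$.*

*Proof.* The first claim follows from (2) and Algorithm 1.

Run FS without predictor $j$. Let $c_k$ be the absolute statistic of its $k$th entrant for $k<p$, and put $c_p=-1$. Let $\chi_k(v)=|v-m_k|/d_k$ be the absolute statistic (1) that $j$ would have at step $k$ of this run. The numbers $c_k$, $m_k$ and $d_k$ do not depend on $v$.

By (1), the full run agrees with this one until $j$ enters. Apart from finitely many ties,
$$
T_j(v)=T(v):=\min\{k:\chi_k(v)>c_k\}.
$$
Write $v'\prec v$ if $T(v')<T(v)$, or if both equal $T$ and $\chi_T(v')>\chi_T(v)$. This relation is asymmetric. With $T=T(v)$, it holds exactly when $v'$ lies outside the interval
$$
I(v)=\{v':\chi_k(v')\le c_k\text{ for all }k<T,\ \text{ and }\chi_T(v')\le\chi_T(v)\},
$$
which contains $v$.

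Step 2 of Algorithm 1 tests precisely whether $v\pm\Delta\prec v$. If so, it finds the step $T(v\pm\Delta)$, and the history before that step is the observed one. This proves (i).

Two distinct points are comparable under $\prec$ unless their midpoint is some $m_k$, which gives (ii). Moving $v$ away from $m_T$ increases $\chi_T$, which gives (iii).

By (iii), $s_j(v)=0$ means that neither $v+\Delta$ nor $v-\Delta$ lies in $I(v)$. Given two such points $v$ and $v'$, asymmetry places one of them in the interval of the other. Hence $|v-v'|<\Delta$. ∎

**Scaling and decoupling.** Condition on $\hat\sigma$, and put $r=\hat\sigma/\sigma$. Define
$$
x=\frac{u}{\sigma\tau},\qquad \xi=\frac{\tau(\hat\beta-\beta)}{\sigma},\qquad e=\frac{X^T(\hat\mu-\mu)}{\sigma\tau}.
$$
Then
$$
\mathrm{rdf}=e^T\xi,\qquad \|e\|^2\le\kappa L/\sigma^2,\qquad \xi\sim N(0,\tau^2\Gamma^{-1}).\tag{7}
$$
In these units, Algorithm 1 uses the step $t=rh$ and the clipping level $b=rB$.

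The covariance of $x$ is $\Gamma/\tau^2\succeq I$. On an enlarged probability space we can therefore write $x=\theta+g$, where $g\sim N(0,I)$ is independent of $\theta\sim N(Ex,\Gamma/\tau^2-I)$. Given $\theta$, the coordinates of $x$ are independent, and $e_j$ and $g_j$ are entry statistics of $j$. Below, $E_j$ and Corollary 2 are always used conditionally on $\theta$.

Given $x$ instead, $g\sim N(\xi,I-\tau^2\Gamma^{-1})$. Define
$$
G_j=\frac{s_j}{t}\big(\exp(s_jtg_j-t^2/2)-1\big),\qquad 
\bar G_j=E(G_j\mid x)=\frac{s_j}{t}\big(\exp(s_jt\xi_j-t^2\omega_j/2)-1\big).
$$

**Lemma 2.** *Suppose that $t\le1/(2\sqrt\Lambda)$. For one sequential fit, with probability at least $1-9p\exp(-\Lambda)$,*
$$
|\mathrm{mdf}-e^T\bar G|\le C\mathcal E,\qquad\text{where}\quad \mathcal E=\frac{\|e\|^2+b^2\Lambda}{bt}.
$$

*Proof.* **Step 1: an exactly centered sum.** By Lemma 1(ii) and a change of variables, every bounded Borel function $f$ satisfies
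$$
E_j\big[A_j^\pm f(x_j\pm t)\big]=E_j\big[(1-A_j^\mp)f(x_j)\exp(\pm tg_j-t^2/2)\big].\tag{8}
$$
Put $\bar e_j=[e_j]_{b/2}\,1\{|g_j|\le1/t\}$. Let $e_j^\pm$ and $\bar e_j^\pm$ be the values of $e_j$ and $\bar e_j$ when $x_j$ is replaced by $x_j\pm t$. By Lemma 1(i), their products with $A_j^\pm$ agree with entry statistics outside finitely many values of $x_j$, and we use those versions. Define
$$
\bar D_j=\frac{A_j^+(\bar e_j^+-\bar e_j)-A_j^-(\bar e_j^--\bar e_j)}{t},\qquad \zeta_j=\bar D_j-\bar e_jG_j .
$$
By (8), $tE_j\bar D_j$ is the $E_j$-expectation of $\bar e_j$ multiplied by
$$
(1-A_j^-)\exp(tg_j-t^2/2)-A_j^+-(1-A_j^+)\exp(-tg_j-t^2/2)+A_j^- .
$$
In each of the three possible cases $(A_j^+,A_j^-)=(1,0),(0,1),(1,1)$, this factor equals $tG_j$. Thus $E_j\zeta_j=0$.

**Step 2: concentration.** Let $U_j=A_j^+(\bar e_j^+)^2+A_j^-(\bar e_j^-)^2$. When $|g_j|\le1/t$, the exponentials in (8) are at most $3$ and $|G_j|\le2/t$. It follows that
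$$
E_jU_j\le6E_j\bar e_j^2,\qquad |\zeta_j|\le3b/t,\qquad \zeta_j^2\le C(\bar e_j^2+U_j)/t^2 .
$$
Apply Corollary 2(b) to $U_j$ and $6\bar e_j^2$, and Corollary 2(a) to $\zeta_j$ and $-\zeta_j$. With probability at least $1-3\exp(-\Lambda)$,
$$
\sum_j(\bar e_j^2+U_j)\le C(\|e\|^2+b^2\Lambda),\qquad \Big|\sum_j\zeta_j\Big|\le C\mathcal E.\tag{9}
$$

**Step 3: removing the truncation.** With probability at least $1-p\exp(-\Lambda)$ we have $\max_j|g_j|\le\sqrt{2\Lambda}$. Since $\sqrt{2\Lambda}+t\le1/t$, the indicators in $\bar e_j$ and $\bar e_j^\pm$ then equal one.

On this event, the $j$th term of mdf equals $\bar D_j$ unless one of $|e_j|$, $A_j^+|e_j^+|$ and $A_j^-|e_j^-|$ exceeds $b/2$. In that case $\bar e_j^2+U_j\ge b^2/4$, and the two terms differ by at most $4b/t$. So (9) gives $|\mathrm{mdf}-\sum_j\bar D_j|\le C\mathcal E$.

Also $|(e_j-\bar e_j)G_j|\le4e_j^2/(bt)$. Altogether, for a universal $C_1$,
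$$
P\big(|\mathrm{mdf}-e^TG|>C_1\mathcal E\big)\le(p+3)\exp(-\Lambda).\tag{10}
$$

**Step 4: removing the auxiliary variable.** Given $x$, the quantities mdf, $e$, $s_j$ and $\mathcal E$ are constant, and $g$ is Gaussian with covariance at most $I$. On the event $\max_j|\xi_j|\le\sqrt{2\Lambda}$, the Gaussian Poincaré inequality gives
$$
\operatorname{Var}(e^TG\mid x)\le\sum_je_j^2\exp(2t|\xi_j|+t^2)\le6\|e\|^2 .
$$
By Chebyshev's inequality, with conditional probability at least $1/2$,
$$
|e^T(G-\bar G)|\le4\|e\|\le\mathcal E .
$$
The last bound holds because $\mathcal E\ge2\|e\|\sqrt\Lambda/t$. Comparing with (10), the probability that $|\mathrm{mdf}-e^T\bar G|>(C_1+1)\mathcal E$ is at most $\{2(p+3)+p\}\exp(-\Lambda)$. This is at most $9p\exp(-\Lambda)$. ∎

*Proof of Theorem 1.* For a $\chi^2_\nu$ variable $Y$, Laurent and Massart (2000) show that $|Y-\nu|\le2\sqrt{\nu\Lambda}+2\Lambda$ with probability at least $1-2\exp(-\Lambda)$. Since $\nu\ge16\Lambda$, on this event
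$$
1/2\le r\le2,\qquad (r^2-1)^2\le C\Lambda/\nu .
$$
Then $t\le2/\Lambda\le1/(2\sqrt\Lambda)$, so Lemma 2 applies to each fit. By (7) and the definitions of $h$ and $B$,
$$
\mathcal E\le4\eta L/\sigma^2+\kappa^3\Lambda^3/\eta^5.\tag{11}
$$

Put $\ell_j=h\sqrt\Lambda+1\{s_j=0\}$. For fixed weights $w_j\in[0,1]$, Lemma 1 gives $E_j[w_j1\{s_j=0\}]\le tw_j$. Apply Corollary 2(b) with $V_j=tw_j$, and use $h\Lambda\le1$. With probability at least $1-\exp(-\Lambda)$,
$$
\sum_jw_j\ell_j^2\le C\Big(h\sum_jw_j+\Lambda\Big).\tag{12}
$$
We use (12) twice, with $w_j=1$ and with $w_j=\min(\tau^2\beta_j^2/\sigma^2,1)$. For the second choice $\sum_jw_j\le\mathcal I/\sigma^2$, because $\|\mu-P_S\mu\|^2\ge\tau^2\|\beta_{S^c}\|^2$ for every $S$.

We also require $\max_j|\xi_j|\le\sqrt{2\Lambda}$. The total failure probability is at most $(9pM+p+4)\exp(-\Lambda)$, which is within the stated bound.

On the region $|a|\le3\sqrt\Lambda$, $0\le v\le4$, direct differentiation gives
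$$
|\partial_a\rho_j|\le C\ell_j,\qquad |\partial_v\rho_j|\le Ch,\qquad \rho_j(0,0)=0 .
$$
The definitions also give
$$
\rho_j(r\xi_j,r^2\omega_j)=r(\xi_j-\bar G_j).\tag{13}
$$
Finally, by (7), every vector $\psi$ satisfies
$$
|e^T\psi|\le\eta L/\sigma^2+\kappa\|\psi\|^2/\eta.\tag{14}
$$

To prove (3), note that (13) implies $|\xi_j-\bar G_j|\le C\sqrt\Lambda\,\ell_j$. By (12),
$$
\|\xi-\bar G\|^2\le C\Lambda(hp+\Lambda).
$$
Now combine $\mathrm{rdf}=e^T\xi$ with Lemma 2, (11) and (14), using $\kappa\Lambda h=\eta^2$.

To prove (4), expand the square in the criterion:
$$
C_p\text{-mdf}-\|\tilde y-\mu\|^2-L=2\sigma^2\big\{r^2(\mathrm{mdf}-e^T\bar G)+e^T\psi\big\},\qquad \psi=r^2\bar G+r\hat\rho-\xi .
$$
Write $\hat\xi_j=[\tau\hat\beta_j/\hat\sigma]_{3\sqrt\Lambda}$. By (13),
$$
\psi_j=(r^2-1)\xi_j+r\big\{\rho_j(\hat\xi_j,\omega_j)-\rho_j(r\xi_j,r^2\omega_j)\big\}.
$$
We have $\tau\hat\beta_j/\hat\sigma=(\xi_j+\tau\beta_j/\sigma)/r$ and $|\xi_j/r|\le3\sqrt\Lambda$. With the second choice of weights, this gives $|\hat\xi_j-\xi_j/r|\le6\sqrt{\Lambda w_j}$.

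Also $|\xi_j/r-r\xi_j|\le C\sqrt\Lambda\,|r^2-1|$ and $\omega_j\le1$. The derivative bounds then yield
$$
|\psi_j|\le C\sqrt\Lambda\,\big(|r^2-1|+\ell_j\sqrt{w_j}\big).
$$
By (12),
$$
\|\psi\|^2\le C\big(\Lambda^2p/\nu+\Lambda h\,\mathcal I/\sigma^2+\Lambda^2\big).
$$
Together with Lemma 2, (11) and (14), this proves (4). ∎

### A.3 Proof of Theorem 2 and its corollary

Since $\tau^{-2}\le\kappa$, each list has $M\le5p^5\sqrt\kappa$ members. Theorem 1 therefore fails with probability at most $1/p$.

Apply (4) to the selected fit and to the best fit on the list, and rearrange. For $\eta\le\eta_0$, this gives (5) with $L^*$ replaced by the smallest loss on the list. For FS these are the same.

**The BOSS list contains a best BOSS fit.** Suppose that $|z_k|$ and $|z_l|$ differ by at most $\delta$ for some $k<l$, and let $j=j_l$. In the notation of Lemma 1, $|\chi_l(u_j)-c_k|\le\delta$. Given $u_{-j}$, this confines $u_j$ to a set of length at most $4\delta$.

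The conditional density of $u_j$ is at most $1/(\sigma\tau\sqrt{2\pi})$. Summing over $(j,k,l)$ shows that, when $r\le2$, such a near tie has probability at most $2/p$. In the absence of near ties, every fit with threshold at most $N\delta$ is on the list.

By Markov's inequality, with probability at least $1-1/p$, the projection of $\epsilon$ on the column space of $X$ has length at most $p\sigma$. When $r\ge1/2$, it follows that $N\delta\ge2\max_k|q_k^T\epsilon|$.

Any coefficient with $|z_k|>N\delta$ then has $|q_k^T\mu|>|q_k^T\epsilon|$, so keeping it reduces the loss. Thresholds above $N\delta$ therefore cannot improve on $N\delta$. This proves (5).

**Proof of (6).** Fix $k\ge1$. Let $t=\Lambda^{-1/2}$ and $W_j=x_j-Ex_j=X_j^T\epsilon/(\sigma\tau)$. Define the entry statistics
$$
U_j=1\{T_j\le k,\ |W_j|<t/2,\ |g_j|\le\sqrt{2\Lambda}\},\qquad V_j=1\{T_j\le k,\ |W_j|\ge t/2\}.
$$
If $U_j=1$ at $x_j$, then Lemma 1(i) and (iii) show that $V_j=1$ at one of $x_j\pm t$. The conditional density at that point is at least one fifth of the density at $x_j$. Hence $E_jU_j\le10E_jV_j$.

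Apply Corollary 2(b) for every $k$, and also require $\max_j|g_j|\le\sqrt{2\Lambda}$. With probability at least $1-2p\exp(-\Lambda)$, for all $k$,
$$
k=\sum_j(U_j+V_j)\le31\sum_jV_j+40\Lambda .
$$
Moreover,
$$
\sum_jV_j\le4\Lambda\sum_{j\in S_k}W_j^2\le4\kappa\Lambda\|P_{S_k}\epsilon\|^2/\sigma^2 .
$$
The FS fit of size $k$ has loss $L_k=\|\mu-P_{S_k}\mu\|^2+\|P_{S_k}\epsilon\|^2$. Therefore
$$
\mathcal I\le L_k+\sigma^2k\le C\kappa\Lambda(L_k+\sigma^2).
$$
This also holds for $k=0$. Minimizing over $k$ proves (6). ∎

*Proof of Corollary 1.* Here $\Lambda\asymp\log p$ and $\mathcal D=O(\log^{13}p)$. Part (b) follows from (5), and part (a) from (5) and (6). Under the last condition, (6) also shows that $L^*/(\sigma^2\log^{13}p)\to\infty$ in probability for FS. ∎

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $m$ mutually orthogonal coordinate planes. In each, place the two predictors $(\cos\alpha,\pm\sin\alpha)$ and the mean $(a,0)$, where $a=\log p$ and $\sin\alpha=1/(2a)$. Then $\kappa=\cot^2\alpha\le4a^2$.

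Consider the event that all $p$ relevant noise coordinates are at most $a/20$ in absolute value. Its complement has probability at most $p\exp(-a^2/800)$. By the Cauchy–Schwarz inequality, the complement is negligible in the expectations below.

On this event, in a plane with noise $(\epsilon_1,\epsilon_2)$, the first predictor to enter is the one whose second coordinate has the sign of $\epsilon_2$. Its coefficient is $a\cos\alpha+Y$, where $Y=\epsilon_1\cos\alpha+|\epsilon_2|\sin\alpha$.

For large $p$ and either choice of $\vartheta$, the $m$ first entrants have $|\vartheta_k|\in[0.9a,1.1a]$, and the other $m$ have $|\vartheta_k|\le0.1a$. BOSS at size $m$ thus keeps the first entrants.

Each plane contributes $(a\cos\alpha+Y)Y$ to $\epsilon^T\hat\mu$, and $Y^2+1/4$ to the loss. Since $EY^2=1$ and $EY=\sqrt{2/\pi}\,\sin\alpha$, the first two limits follow.

Let $\bar\Phi=1-\Phi$, and put $K(t)=\sum_kP(|\vartheta_k+Z|>t)$. For large $p$,
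$$
K(a/4)\ge m\{1-\bar\Phi(0.65a)+\bar\Phi(0.25a)\}>m,
$$
$$
K(3a/4)\le m\{1-\bar\Phi(0.35a)+\bar\Phi(1.65a)+2\bar\Phi(0.65a)\}<m .
$$
The solution of $K(t)=m$ therefore lies in $(a/4,3a/4)$, at distance at least $0.15a$ from every $|\vartheta_k|$. Hence $0\le\mathrm{hdf}-m\le2pa\,\phi(0.15a)\to0$. ∎

*Proof of Proposition 2.* We ignore ties, which have probability zero. For FS, predictor $j$ is left out when $\chi_k(u_j)\le c_k$ for all $k\le K$, in the notation of Lemma 1. This condition defines a bounded interval.

For best subset selection, $j$ is left out when $\max_{S\ni j}u_S^T\Gamma_{SS}^{-1}u_S$ is below the maximum over subsets that omit $j$. The first maximum is convex and coercive in $u_j$, and the second does not involve $u_j$. So again we obtain a bounded interval.

In both cases, $F_j=X_j^T\hat\mu$ equals $m_j$ on the interval and, by the normal equations, $u_j$ outside it. Now
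$$
\mathrm{edf}=\sum_jE\{F_j(\hat\beta_j-\beta_j)\}/\sigma^2,\qquad (\hat\beta_j-\beta_j)/\sigma^2=-\varphi_j'(u_j)/\varphi_j(u_j).
$$
Integration by parts shows that the conditional expectation of the $j$th term, given $u_{-j}$, is
$$
P(j\text{ is selected}\mid u_{-j})+(b_j-m_j)\varphi_j(b_j)+(m_j-a_j)\varphi_j(a_j).
$$
Take expectations and sum over $j$. The selection probabilities add up to $K$. ∎
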